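# Jointly Sparse Recovery of Polylogarithmically Many Gaussian Signals without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Efficient methods for the multiple measurement vector (MMV) problem are known to succeed when the measurement matrix satisfies a condition such as restricted isometry, or when the signal matrix has rank equal to its sparsity $K$. We show that random signals need neither. Let the non-zero entries be independent centered Gaussians, with an arbitrary unknown variance in each row, and let the noise be independent of them. For every matrix with $N$ columns, every support and every fixed $\epsilon>0$, we prove that $O(\log^3N)$ signals suffice for a randomized reweighting algorithm to find, with high probability, $(1+\epsilon)K$ columns that fit the signals within a constant multiple of the noise, plus a chosen tolerance. The number of real arithmetic operations is polynomial in the dimensions and in the logarithm of the inverse tolerance. Noiseless recovery is exact if every $\lfloor(1+\epsilon)K\rfloor+1$ columns are linearly independent. The results extend to correlated signals with an independent Gaussian component, at the price of selecting more columns.**

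## I. Introduction

Many imaging and sensing systems observe a sequence of signals through a single device,

$$y_t=Ax_t+z_t,\qquad t=1,\dots,T. \tag{I.1}$$

Here $A\in\mathbb R^{M\times N}$ is known, $z_t$ is noise, and the unknown signals $x_t$ are supported on a common set $S$ of at most $K$ indices. Recovering them is the *multiple measurement vector* (MMV) problem.

Durgin et al. [1] study this problem with weighted $\ell_{2,1}$ minimization, where the weights express prior information on $S$. They ask what can be gained from good weights and from many signals, and they give an error bound under the restricted isometry property (RIP). Two obstacles remain. First, in applications such as the diffuse optical tomography that motivates [1], physics dictates $A$ and its columns are strongly correlated, so the RIP cannot be expected. Second, a guarantee for all jointly sparse signals also covers $T$ copies of one signal, so it cannot weaken the requirements on $A$ as $T$ grows.

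In this work, we ask whether a small number of signals that vary from frame to frame can replace the RIP altogether. We prove that they can. Suppose that the non-zero entries are independent centered Gaussians, with a variance that depends arbitrarily on the row, and that the noise is independent of them. For $M\le N$ and fixed $\epsilon$, $O(\log^3N)$ signals then give the following with high probability.

1. For every $A$, a polynomial-time algorithm returns an estimate with at most $(1+\epsilon)K$ non-zero rows. Its prediction error is at most a constant times the noise, plus a chosen tolerance.
2. Under Gaussian noise of variance $\sigma^2$, the squared prediction error per signal is $O(\sigma^2K)$, plus the tolerance. This is the order achieved when $S$ is known.
3. Without noise, recovery is exact if every $\lfloor(1+\epsilon)K\rfloor+1$ columns are linearly independent.

The number of signals does not depend on the conditioning of $A$ or on the dynamic range of the rows. For exact recovery, these enter the running time through their logarithms. The algorithm learns its weights from the data, and any prior information serves as its starting point.

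Section II reviews earlier work. Section III gives the model and the algorithm. Section IV states the guarantees, Section V proves them, and Section VI concludes.

## II. Previous Work

For a single signal and an arbitrary matrix, sparse approximation is NP-hard [2]. Under standard complexity assumptions, it remains hard when many extra columns are allowed [3], and efficient sparse estimators cannot attain the optimal prediction error [4].

If the signal matrix has rank $K$, the MUSIC algorithm recovers it from noiseless data whenever every $K+1$ columns of $A$ are independent [5, 6]. This requires $T\ge K$. Extensions to lower rank first find the missing part of the support by a compressed sensing method, and their guarantees assume a random matrix or an RIP-type condition [7, 8].

The closest results to ours are the average-case analyses of Gribonval et al. [9] and of Eldar and Rauhut [10]. They use the same Gaussian coefficient model and obtain failure probabilities that decay exponentially in $T$, under conditions that limit the correlations among the columns. For Gaussian matrices, logarithmic rank allows $M=O(K)$ [11], and $M$ can approach $K$ as $T$ grows [12].

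For one signal, random supports give strong guarantees for structured ensembles [13], and data-dependent rescaling helps for certain correlated designs [14]. Chandrasekaran, Meka and Stavropoulos [15] treat worst-case matrices with a random support and obtain small prediction error from $\mathrm{poly}(K,\log N)$ measurements. To our knowledge, no earlier polynomial-time guarantee of the strength above covers an arbitrary matrix and an arbitrary support with $T\ll K$.

Our algorithm combines several known ideas:

- The preconditioner $(I+A\Gamma A^\top)^{-1}$ appears in sparse Bayesian learning [16]. Prescribing its leverage scores is a regularized form of radial isotropic position [17, 18], and we do so by a monotone iteration similar to that of [19].
- The weights follow a multiplicative update [20], and the random rescaling of the signals is a form of precision sampling [21].
- Adding noise so that data can be reused comes from adaptive data analysis [22]. Keeping a separate account for each row resembles individual privacy accounting [23].
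- Columns are finally chosen by determinantal sampling [24, 25].

The main new step is a proof that the information revealed about a row of the signal is controlled by the growth of that row's weight.

## III. Problem Formulation

### A. Joint Sparse MMV Signal Recovery

We write (I.1) as $Y=AX+Z$ with $X\in\mathbb R^{N\times T}$. The columns $a_j$ of $A$ are normalized to unit length, and $A$ is otherwise arbitrary. We denote row $i$ of $X$ by $X_i$, and the Euclidean or Frobenius norm by $\|\cdot\|$. For a set $P$ of indices, $A_P$ is the corresponding column submatrix and $\Pi_P$ is the orthogonal projection onto its range. The letter $C$ denotes absolute constants.

The support $S$ is fixed and unknown, with $1\le|S|\le K$. Rows outside $S$ vanish, and

$$X_i=\bar X_i+s_iG_i,\qquad \mathbb E\|X_i\|^2\le R^2s_i^2T\qquad(i\in S). \tag{III.1}$$

The $G_i\sim\mathcal N(0,I_T)$ are independent. The scales $s_i>0$, the means $\bar X_i$ and the noise $Z$ are fixed and unknown. Random means and noise that are independent of $G$ are covered by conditioning on them.

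The known parameter $R\ge1$ compares the size of a row with the size of its fluctuation. Centered signals have $R=1$. A static scene whose active pixels fluctuate by a tenth of their root mean square value has $R=10$.

We measure the signal and the noise by

$$\mathcal E^2=\mathbb E\|X\|^2,\qquad \nu^2=\max_{P\subseteq\{1,\dots,N\}}\frac{\|\Pi_PZ\|^2}{1+|P|/(RK)}. \tag{III.2}$$

Note that $\nu\le\|Z\|$. The algorithm needs neither quantity.

### B. Weight Vector with Prior Information

Prior information is a probability vector $\pi$ on $\{1,\dots,N\}$ with positive entries. Given a failure probability $\delta\in(0,1/2]$, we assume that a number $L$ is known with

$$L\ge q+\max_{i\in S}\log(1/\pi_i),\qquad q=\log(8K/\delta). \tag{III.3}$$

Without prior information, take $\pi$ uniform and $L=\log(8KN/\delta)$.

### C. Learning the Weights

The algorithm has three further parameters: an excess sparsity $\epsilon\in(0,1]$, a tolerance $\zeta\in(0,1)$, and a number $D\ge1$ that controls noise rejection. Set

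$$\eta=\frac{\epsilon}{100},\qquad m=\Big(1+\frac\epsilon4\Big)RK,\qquad k=\lfloor(1+\epsilon)RK\rfloor,$$

$$n=\lceil20DRKL\eta^{-3}\rceil,\qquad \Lambda=\log(2Tn),\qquad \beta=\frac{\eta}{\sqrt{2\Lambda}},\qquad \gamma_{\max}=\frac n{\zeta^2}.$$

**Algorithm 1.** Start with $p=\pi$ and perform $n$ rounds of the following steps.

1. *Scale.* Put $\gamma_j=mp_j$. Write $\Gamma=\mathrm{diag}(\gamma)$ and $Q=(I+A\Gamma A^\top)^{-1}$. While some $j$ satisfies
$$\gamma_j<\gamma_{\max}\quad\text{and}\quad(1+\eta)\gamma_j\,a_j^\top Qa_j<mp_j,$$
multiply $\gamma_j$ by $1+\eta$ for the first such $j$, and update $Q$. Then compute the Cholesky factorization $Q=B^\top B$. Call $j$ *free* if $\gamma_j<\gamma_{\max}$. Put $u_j=Ba_j/\|Ba_j\|$ for free $j$, and $u_j=0$ otherwise.

2. *Observe.* Let $V=BY$ have columns $v_t$. Draw independent standard exponential variables $E_0,\dots,E_T$ and vectors $\xi_t\sim\mathcal N(0,I_M)$. Form
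$$\tau=\frac{E_0}{\|V\|^2},\qquad \tilde v_t=\sqrt{\frac{\eta\tau}{E_t}}\;v_t+\beta\xi_t.$$

3. *Reweight.* Put $b_j=1$ if $\max_t|\langle u_j,\tilde v_t\rangle|>1$, and $b_j=0$ otherwise. With $\mu=\sum_jp_jb_j$, replace each $p_j$ by
$$p_j\,\frac{1+\eta b_j}{1+\eta\mu}.$$

4. *Propose.* Draw $\lceil4L/\epsilon\rceil$ independent sets $P$ from the distribution
$$\Pr(P)\propto\det(A_P^\top A_P)\prod_{j\in P}\gamma_j. \tag{III.4}$$

Among the empty set and all proposed sets of size at most $k$, choose $\widehat P$ to minimize $\|(I-\Pi_P)Y\|$. Return the least squares estimate $\widehat X$ supported on $\widehat P$.

Step 2 is well defined because $Y\ne0$ almost surely and $B$ is invertible. Running times count exact real arithmetic operations, elementary functions and draws from standard distributions.

## IV. Theoretical Guarantees

Theorem 4.1 bounds the prediction error for every matrix. The corollaries give exact recovery, stable recovery and the error under Gaussian noise.

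**Theorem 4.1:** *Let $A$ be any matrix with unit columns, let $X$ follow (III.1), and let $Z$ be fixed. Suppose that (III.3) holds and that*

$$T\ge C\epsilon^{-5}L\log^2(RKDL/\epsilon). \tag{IV.1}$$

*Then the output of Algorithm 1 has at most $(1+\epsilon)RK$ non-zero rows. With probability at least $1-\delta$ over $G$ and the algorithm,*

$$\|A(\widehat X-X)\|\le C\epsilon^{-3/2}\Big(\nu+\frac{\|Z\|}{\sqrt D}+\zeta\mathcal E\Big). \tag{IV.2}$$

*The running time is polynomial in $M$, $N$, $T$, $K$, $R$, $D$, $1/\epsilon$, $\log(1/\zeta)$ and $\log(1/\min_j\pi_j)$.*

Each corollary assumes the hypotheses of Theorem 4.1 with the stated value of $D$.

**Corollary 4.2 (exact recovery):** *Let $Z=0$, $D=1$ and $k<N$. Suppose that every $k+1$ columns of $A$ are linearly independent. Run Algorithm 1 afresh with $\zeta=2^{-1},2^{-2},2^{-4},\dots$ until $A\widehat X=Y$.*

*With probability at least $1-2\delta$, this returns $X$ in time polynomial in the parameters of Theorem 4.1 other than $\zeta$, in $\log(\max_is_i/\min_is_i)$, and in $\log(1/\alpha)$. Here $\alpha$ is the least distance from a column to the span of at most $k$ other columns.*

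**Corollary 4.3 (stable recovery):** *Let $D=1$. Suppose that $\|Ah\|\ge\phi\|h\|$ for all $(k+K)$-sparse $h$, where $\phi>0$. With probability at least $1-\delta$,*

$$\|\widehat X-X\|\le C\epsilon^{-3/2}\phi^{-1}\big(\|Z\|+\zeta\mathcal E\big).$$

**Corollary 4.4 (Gaussian noise):** *Let $D=M$, and let $Z$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of $G$. For every $A$, with probability at least $1-2\delta$,*

$$\frac{\|A(\widehat X-X)\|^2}{T}\le C\epsilon^{-3}\Big(\sigma^2RK\Big(1+\frac{\log N}{T}\Big)+\frac{\zeta^2\mathcal E^2}{T}\Big).$$

**Remark 4.1 (number of measurements):** For centered signals, Corollary 4.2 applies to any matrix with $\lfloor(1+\epsilon)K\rfloor+1$ rows whose columns are in general position. This is within a factor $1+\epsilon$ of the $K+1$ rows needed for $X$ to be the unique $K$-row sparse solution. Corollary 4.3 needs no upper isometry bound, and $\phi$ may be arbitrarily small.

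**Remark 4.2 (number of signals):** For fixed $\epsilon$ and $R$, uniform $\pi$, $\delta=1/N$ and $D\le N$, condition (IV.1) holds with $T=O(\log^3N)$. Prior information replaces the term $\log N$ in $L$ by $\max_{i\in S}\log(1/\pi_i)$.

Without prior information, one factor $\log N$ is necessary for an error of $O(\sigma^2K)$ per signal. Take $A=I$, $K=1$ and $s_i^2=C'\sigma^2$ with $C'$ a large constant. An estimate with that error identifies the active row. The data carry at most $C'T/2$ nats about a uniformly chosen active row, so Fano's inequality forces $T\gtrsim\log N$.

**Remark 4.3 (compressible signals):** Additional rows outside $S$ that are independent of $G$ can be handled by adding $AX_{S^c}$ to $Z$. If these rows are independent and centered, then $\mathbb E\|AX_{S^c}\|^2=\mathbb E\|X_{S^c}\|^2$ for every $A$ with unit columns.

**Remark 4.4 (fixed weights do not suffice):** Weighted $\ell_{2,1}$ minimization, which minimizes $\sum_jw_j\|X_j\|$ subject to $AX=Y$, cannot match Corollary 4.2 with weights chosen in advance.

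Take $A=[\,I,\ -(I+W)\,]$, where $W$ has zero diagonal, generic off-diagonal entries, and columns of $\ell_1$ norm at most $1/2$. Every $M$ columns of $A$ are independent. Normalizing the columns only rescales the weights, so we omit it.

Given $w\ne0$, choose $S=\{j,M+j\}$ to contain a largest weight. Let $\theta,\theta'$ be the directions of the two active rows, and put $z=w_j\theta+w_{M+j}\theta'$. For centered signals, $|\langle\theta,\theta'\rangle|\le1/2$ with probability tending to one as $T\to\infty$, and then $\|z\|\ge\frac{\sqrt3}2\|w\|_\infty$.

The vector $h=(e_j+We_j,\,e_j)$ lies in $\ker A$. The derivative of the objective along $-hz^\top/\|z\|$ is at most $-\|z\|+\|w\|_\infty/2<0$. Thus the program fails with $K=2$, however large $M$ and $T$ are.

## V. Proofs

The argument has two halves. If the contribution of each active row is not cancelled by the other rows, then the weights on $S$ grow faster than the average weight. This cannot continue for long, because $p$ is a probability vector.

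Cancellation would be unlikely for a fixed preconditioner, but $B$ depends on the same data through many rounds. We therefore track how much has been revealed about each row, and we show that it remains too little to permit cancellation.

For $C$ large enough, (IV.1) implies

$$T\ge200\,\eta^{-5}L\Lambda^2, \tag{V.1}$$

because $T/\log^2(2Tn)$ is increasing in $T$. We use only (V.1) below.

In a given round, $p$ denotes the weights at the start of that round. For all $j$ and for $i\in S$, define

$$c_j=\frac{\|u_j^\top V\|^2}{\|V\|^2}\in[0,1],\qquad d_i=s_i\|Ba_i\|,\qquad \rho_i=\frac{Td_i^2}{\|V\|^2}.$$

We say that row $i\in S$ is *cancelled* in this round if $i$ is free and $c_i<(1-\eta)^3\rho_i$.

### A. The Scaling and Reweighting Steps

**Lemma 5.1:** *After Step 1 the following hold, with $P$ drawn from (III.4).*

*(a) $\mathbb E_P(I-\Pi_P)=Q$ and $\mathbb E_P|P|\le m$.*

*(b) $m\sum_jp_ju_ju_j^\top\preceq(1+\eta)(I-BB^\top)$.*

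*(c) If $F$ is the set of indices that are not free, then $\|BA_F\|_{\mathrm{op}}^2\le1/\gamma_{\max}$.*

*Proof:* Initially $\gamma_ja_j^\top Qa_j\le mp_j$ for all $j$, since $Q\preceq I$. An update decreases $Q$ in the semidefinite order, and it is applied only to an index that has a factor $1+\eta$ to spare. So these inequalities persist, and

$$\operatorname{tr}(I-Q)=\sum_j\gamma_ja_j^\top Qa_j\le m.$$

The identity in (a) is known [24], and we recall its proof. The normalizing constant in (III.4) is $\det(I+A\Gamma A^\top)$. Append a column $v$ of weight one to $A$. The determinant is multiplied by $1+v^\top Qv$, while the sum over subsets is multiplied by $1+\mathbb E_P\|(I-\Pi_P)v\|^2$. Hence $\mathbb E_P(I-\Pi_P)=Q$. Sampled columns are linearly independent, so $\mathbb E_P|P|=\operatorname{tr}(I-Q)\le m$.

Next,

$$\sum_j\gamma_j(Ba_j)(Ba_j)^\top=B(Q^{-1}-I)B^\top=I-BB^\top\preceq I.$$

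This gives (c). It also gives (b), because at termination every free $j$ satisfies $mp_j\le(1+\eta)\gamma_j\|Ba_j\|^2$. ∎

**Lemma 5.2:** *Let $\bar b_j$ be the probability that $b_j=1$, given $G$ and the preceding rounds. Then*

$$e^{-3\eta}\eta c_j-\frac1n\le\bar b_j\le e^{3\eta}\eta c_j+\frac1n.$$

*Proof:* For $x>0$, integrating first over $E_1,\dots,E_T$ and then over $E_0$ gives

$$\Pr\Big(\max_t\frac{\eta\tau\langle u_j,v_t\rangle^2}{E_t}>x\Big)=\mathbb E\big(1-e^{-\eta E_0c_j/x}\big)=\frac{\eta c_j}{x+\eta c_j}.$$

The probability that $\beta|\langle u_j,\xi_t\rangle|>\eta$ for some $t$ is at most $2Te^{-\Lambda}=1/n$. Take $x=(1+\eta)^2$ for the lower bound and $x=(1-\eta)^2$ for the upper bound. ∎

### B. Cancellation Requires Information

For $i\in S$, define in each round

$$h_{it}=\tau d_i^2\Big(2+\frac{\eta}{\beta^2E_t}\Big).$$

The *exposure* of row $i$ after $r$ rounds is

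$$H_i(r)=\sum_{\text{rounds }1,\dots,r}\ \sum_{t=1}^T\min(1,h_{it}).$$

**Lemma 5.3:** *For every $i\in S$ and every round $r$,*

$$\Pr\big(H_i(r-1)\le\eta T\ \text{ and row } i\text{ is cancelled in round }r\big)\le e^{-\eta^2T/8}.$$

*Proof:* The *transcript* of a round is $(\tau,E_1,\dots,E_T,\tilde v_1,\dots,\tilde v_T)$. It does not include $E_0$. The transcripts of the first $r-1$ rounds determine the matrices $B$ of the first $r$ rounds. They also determine all the $h_{it}$ of the first $r-1$ rounds.

Given $G$ and the earlier transcripts, the transcript of a round has density proportional to

$$\|V\|^2e^{-\tau\|V\|^2}\prod_{t=1}^T e^{-E_t}\exp\Big(-\frac1{2\beta^2}\big\|\tilde v_t-\sqrt{\eta\tau/E_t}\,v_t\big\|^2\Big), \tag{V.2}$$

with a constant that does not depend on $G$.

Condition on transcripts of the first $r-1$ rounds for which $H_i(r-1)\le\eta T$. Let $J$ be the set of $t$ such that $h_{it}<1$ in all these rounds, and let $\lambda_t$ be the sum of $h_{it}$ over these rounds. Then

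$$|J|\ge(1-\eta)T\ge2,\qquad \kappa:=1+\frac1{|J|}\sum_{t\in J}\lambda_t\le\frac1{1-\eta}.$$

Condition also on all entries of $G$ other than $g=(G_{it})_{t\in J}$.

In any round and for $t\in J$, the column $v_t$ equals $s_iBa_i\,g_t$ plus a fixed vector. Therefore

$$\|V\|^2=d_i^2\|g-w'\|^2+a$$

for some fixed $w'\in\mathbb R^J$ and $a\ge0$. The logarithm of this function is subharmonic in $g$. Indeed, for $a>0$ the Laplacian of $\log(\|g\|^2+a)$ is

$$\frac{2|J|}{\|g\|^2+a}-\frac{4\|g\|^2}{(\|g\|^2+a)^2}\ge0,$$

and the case $a=0$ is a decreasing limit.

By Bayes' rule and (V.2), the conditional density of $g$ is therefore proportional to

$$\exp\Big(\psi(g)-\frac12\sum_{t\in J}(1+\lambda_t)g_t^2\Big),$$

where $\psi$ is subharmonic. Terms linear in $g$ have been absorbed into $\psi$.

We may assume that $i$ is free in round $r$. In that round, $\langle u_i,v_t\rangle=d_i(g_t-w_t)$ for $t\in J$, with a vector $w$ fixed by our conditioning. The polynomial

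$$\frac\kappa2\|g-w\|^2-\frac12\sum_{t\in J}(1+\lambda_t)g_t^2$$

is harmonic by the choice of $\kappa$. So the density of $g$ is proportional to $f(g)e^{-\kappa\|g-w\|^2/2}$, where $f$ is the exponential of a subharmonic function and is thus subharmonic.

The mean of $f$ over a sphere centered at $w$ is non-decreasing in the radius. Hence the density of $\kappa\|g-w\|^2$ is the $\chi^2_{|J|}$ density multiplied by a non-decreasing function. In particular, $\kappa\|g-w\|^2$ stochastically dominates $\chi^2_{|J|}$.

Cancellation implies $\|g-w\|^2<(1-\eta)^3T$, and so $\kappa\|g-w\|^2<(1-\eta)|J|$. By the chi-square lower tail bound, this has conditional probability at most $e^{-\eta^2|J|/4}\le e^{-\eta^2T/8}$. ∎

### C. Progress in One Round

By Gaussian concentration, the event

$$\|X_i\|\le(1+\eta)\big(\mathbb E\|X_i\|^2\big)^{1/2}\quad\text{for all }i\in S \tag{V.3}$$

fails with probability at most $Ke^{-\eta^2T/2}$.

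In each round, write $V=V_0+V_1+BZ$. Here $V_0$ is the contribution to $BAX$ of the free rows, and $V_1$ is that of the other rows. On (V.3), Lemma 5.1(c) gives $\|V_1\|\le2\zeta\mathcal E$. Put

$$\Delta=\frac2\eta(\nu+\zeta\mathcal E)+\frac{\|Z\|}{\sqrt D},\qquad \omega=\frac{\|V_0\|^2}{\|V\|^2}.$$

Call the round *successful* if $\|V_0\|\le\Delta$. On (V.3), a successful round has $\|BAX\|\le2\Delta$.

**Lemma 5.4:** *Assume (V.3). In an unsuccessful round in which no row is cancelled,*

$$\omega\ge\frac1{9D},\qquad \omega\le e^{4\eta}R\sum_{i\in S}c_i,\qquad m\sum_jp_jc_j\le e^{3\eta}\omega, \tag{V.4}$$

*and $\rho_i\le\min(2,\,2c_i+1/n)$ for all $i\in S$.*

*Proof:* By (III.2) and Lemma 5.1(a),

$$\mathbb E_P\|\Pi_{P\cup S}Z\|^2\le\nu^2\Big(1+\frac{m+K}{RK}\Big)\le4\nu^2. \tag{V.5}$$

Write $V_0=BY_0$, where the columns of $Y_0$ lie in the range of $A_S$. Lemma 5.1(a) and the Cauchy–Schwarz inequality give

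$$|\langle V_0,BZ\rangle|=\big|\mathbb E_P\langle(I-\Pi_P)Y_0,\Pi_{P\cup S}Z\rangle\big|\le2\nu\|V_0\|.$$

Since the round is unsuccessful, $\|V_1\|+2\nu\le\eta\|V_0\|$. Thus

$$\langle V_0,V\rangle\ge(1-\eta)\|V_0\|^2. \tag{V.6}$$

In particular, $\|V\|\ge(1-\eta)\|V_0\|\ge\zeta\mathcal E$. Also,

$$\|V\|\le(1+\eta)\|V_0\|+\|Z\|\le3\sqrt D\,\|V_0\|,$$

which is the first inequality of (V.4).

For a free $i\in S$, (V.3) and the absence of cancellation give

$$\|Ba_i\|\|X_i\|\le(1+\eta)Rd_i\sqrt T\le(1+\eta)(1-\eta)^{-3/2}R\,\|u_i^\top V\|.$$

Consequently,

$$\langle V_0,V\rangle=\sum_{i\in S\text{ free}}\|Ba_i\|\,\langle X_i,u_i^\top V\rangle\le(1+\eta)(1-\eta)^{-3/2}R\,\|V\|^2\sum_{i\in S}c_i.$$

Together with (V.6), this proves the second inequality.

For the third, use the seminorm $|U|_*^2=\operatorname{tr}U^\top(I-BB^\top)U\le\|U\|^2$. By (V.5),

$$|BZ|_*^2=\operatorname{tr}Z^\top(Q-Q^2)Z\le\operatorname{tr}Z^\top(I-Q)Z=\mathbb E_P\|\Pi_PZ\|^2\le4\nu^2.$$

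Hence $|V|_*\le(1+\eta)\|V_0\|$. Lemma 5.1(b) now gives $m\sum_jp_jc_j\le(1+\eta)^3\omega$.

Finally, a free row has $\rho_i\le(1-\eta)^{-3}c_i\le2c_i\le2$. Any other row has $Td_i^2\le Ts_i^2\zeta^2/n\le\zeta^2\mathcal E^2/n$ by Lemma 5.1(c), so $\rho_i\le1/n$. ∎

### D. Proof of Theorem 4.1

*Step 1: concentration.* Let $x_l\in[0,1]$ be adapted random variables with conditional means $\bar x_l$. For any real $a$, the process

$$\exp\Big(a\sum_lx_l-(e^a-1)\sum_l\bar x_l\Big)$$

is a supermartingale. By the maximal inequality, with probability at least $1-e^{-q}$ all partial sums satisfy

$$a\sum_lx_l\le(e^a-1)\sum_l\bar x_l+q. \tag{V.7}$$

Below we work conditionally on $G$. A sum without an index runs over rounds $1,\dots,r$, and each bound holds simultaneously for all $r\le n$.

Apply (V.7) to $b_i$ with $a=-\eta$, and to $\mu$ with $a=\eta$. Writing $\bar\mu=\sum_jp_j\bar b_j$, we obtain

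$$\eta\sum b_i\ge e^{-\eta}\eta\sum\bar b_i-q,\qquad \eta\sum\mu\le e^{\eta}\eta\sum\bar\mu+q. \tag{V.8}$$

To control the exposure, note that

$$h_{it}=\frac{E_0\rho_i}{T}\Big(2+\frac{2\Lambda}{\eta E_t}\Big).$$

We have $\Pr(E_t<1/(Tn))\le1/(Tn)$ and $\mathbb E[E_t^{-1};E_t\ge1/(Tn)]\le2\Lambda$. Therefore, given the past and $E_0$,

$$\mathbb E\min(1,h_{it})\le\frac1{Tn}+\frac{5\Lambda^2E_0\rho_i}{\eta T}.$$

Reveal $E_0$ first in each round, and then $E_1,\dots,E_T$ one at a time. Applying (V.7) with $a=1$ gives

$$H_i(r)\le2+\frac{10\Lambda^2}{\eta}\sum E_0\rho_i+q. \tag{V.9}$$

Also, $\mathbb Ee^{xE_0}\le e^{2x}$ for $0\le x\le1/2$. The same supermartingale argument with $x=\min(\rho_i,2)/4$ gives

$$\sum E_0\min(\rho_i,2)\le2\sum\min(\rho_i,2)+4q. \tag{V.10}$$

Let $\mathcal G$ be the event that (V.3) holds, that (V.8)–(V.10) hold for all $i\in S$, and that none of the events in Lemma 5.3 occurs. By (V.1),

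$$\Pr(\mathcal G^c)\le Ke^{-\eta^2T/2}+4Ke^{-q}+Kne^{-\eta^2T/8}\le\frac{6\delta}{8}.$$

*Step 2: on $\mathcal G$, some round is successful.* Suppose that none is. We prove by induction on $r$ that $H_i(r)\le\eta T$ for all $i\in S$. This is clear for $r=0$.

Assume the claim up to $r-1$. By the definition of $\mathcal G$, no row is cancelled in rounds $1,\dots,r$. So Lemma 5.4 applies in each of them. Put

$$\Sigma_i=\sum c_i,\qquad \Omega=\sum\omega.$$

After $r$ rounds we still have $p_i\le1$. The update rule therefore implies

$$\log(1+\eta)\sum b_i\le\log(1/\pi_i)+\eta\sum\mu.$$

Using $\log(1+\eta)\ge e^{-\eta}\eta$ and (V.8), we get

$$e^{-2\eta}\eta\sum\bar b_i\le\log(1/\pi_i)+2q+e^\eta\eta\sum\bar\mu.$$

Lemmas 5.2 and 5.4 give

$$\sum\bar b_i\ge e^{-3\eta}\eta\Sigma_i-1,\qquad \sum\bar\mu\le e^{6\eta}\eta\,\frac\Omega m+1.$$

Since $\log(1/\pi_i)+2q+3\eta\le3L$, it follows that

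$$\Sigma_i\le e^{12\eta}\frac\Omega m+\frac{4L}{\eta^2}. \tag{V.11}$$

Now sum over $i\in S$ and use the second inequality of (V.4). Because $m\ge e^{20\eta}RK$,

$$\Omega\le e^{4\eta}R\sum_{i\in S}\Sigma_i\le e^{-4\eta}\Omega+\frac{5RKL}{\eta^2}.$$

As $1-e^{-4\eta}\ge3\eta$, this inequality and (V.11) yield

$$\Omega\le\frac{2RKL}{\eta^3},\qquad \Sigma_i\le\frac{3L}{\eta^3}. \tag{V.12}$$

The second bound is the key point: although there are many rounds, the total correlation of each active row is only of order $L$.

By Lemma 5.4 and (V.10),

$$\sum E_0\rho_i\le2(2\Sigma_i+1)+4q\le\frac{13L}{\eta^3}.$$

Then (V.9) and (V.1) give $H_i(r)\le200\Lambda^2L\eta^{-4}\le\eta T$. This completes the induction.

At $r=n$, the first inequality of (V.4) gives $\Omega\ge n/(9D)>2RKL/\eta^3$. This contradicts (V.12).

*Step 3: selecting the columns.* The proposals do not affect the weights, so we may condition on everything else. Consider the first successful round. By Lemma 5.1(a),

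$$\mathbb E_P|P|\le m,\qquad \mathbb E_P\|(I-\Pi_P)AX\|^2=\|BAX\|^2\le4\Delta^2.$$

Markov's inequality gives $\Pr(|P|\le k)\ge3\epsilon/8$. It also shows that

$$\|(I-\Pi_P)AX\|^2\le32\Delta^2/\epsilon \tag{V.13}$$

fails with probability at most $\epsilon/8$. Each draw thus has both properties with probability at least $\epsilon/4$. Except with probability $e^{-L}\le\delta/8$, some proposed $P$ has both.

Fix such a $P$ and let $U=P\cup\widehat P\cup S$. The choice of $\widehat P$ and the Pythagorean theorem imply

$$\|\Pi_UY-\Pi_{\widehat P}Y\|\le\|\Pi_UY-\Pi_PY\|=\|(I-\Pi_P)\Pi_UY\|.$$

Since $\Pi_UY=AX+\Pi_UZ$ and $A\widehat X=\Pi_{\widehat P}Y$,

$$\|A(\widehat X-X)\|\le\|(I-\Pi_P)AX\|+2\|\Pi_UZ\|.$$

Finally, $|U|\le5RK$, so $\|\Pi_UZ\|\le\sqrt6\,\nu$. Together with (V.13), this proves (IV.2) with probability at least $1-\delta$.

*Step 4: running time.* Throughout the algorithm, $p_j\ge\pi_j(1+\eta)^{-n}$. In one round, each $\gamma_j$ is therefore updated

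$$O\big(n+\eta^{-1}\log(\gamma_{\max}/\pi_j)\big)$$

times. The distribution (III.4) is a determinantal point process on $N$ points, which can be sampled in polynomial time [24, 25]. The remaining operations are standard linear algebra, and $L\le T$. ∎

### E. Proofs of the Corollaries

*Proof of Corollary 4.2:* Let $|P|\le k$ and $i\in S\setminus P$. The component of $(I-\Pi_P)y_1$ in the direction of $(I-\Pi_P)a_i$ is Gaussian with standard deviation at least $\alpha s_i$. Hence, for $x\ge0$,

$$\Pr\big(\|(I-\Pi_P)Y\|\le x\big)\le\frac{x}{\alpha\min_is_i}.$$

There are at most $(N+1)^k$ such sets $P$. Almost surely, none has zero residual. With probability at least $1-\delta$, all have residual greater than

$$x_0=\delta\alpha(N+1)^{-k}\min_is_i.$$

Consider the first $\zeta$ in the sequence for which $C\epsilon^{-3/2}\zeta\mathcal E\le x_0$. This value is deterministic. Since $\mathcal E\le R\sqrt{KT}\max_is_i$, the quantity $\log(1/\zeta)$ is polynomial in the stated parameters.

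By Theorem 4.1, with total probability at least $1-2\delta$, the run with this value returns $\widehat P\supseteq S$. Almost surely, any earlier run with zero residual also returns a set containing $S$. The columns of $A_{\widehat P}$ are independent, so $\widehat X=X$. ∎

*Proof of Corollary 4.3:* Every column of $\widehat X-X$ is $(k+K)$-sparse, and $\nu\le\|Z\|$. Apply (IV.2). ∎

*Proof of Corollary 4.4:* We use the bound $\Pr(\chi_d^2>2d+3x)\le e^{-x}$. Take $x=|P|\log(4N/\delta)$ and sum over non-empty $P$. With probability at least $1-\delta/2$,

$$\|\Pi_PZ\|^2\le\sigma^2|P|\big(2T+3\log(4N/\delta)\big)\quad\text{for all }P.$$

Since $T\ge\log(8/\delta)$, this gives $\nu^2\le C\sigma^2RK(T+\log N)$. The same tail bound gives $\|Z\|^2/M\le C\sigma^2T$ with probability at least $1-\delta/2$. Apply Theorem 4.1 conditionally on $Z$. ∎

## VI. Conclusion

For jointly sparse signals with an independent Gaussian component, polylogarithmically many measurement vectors remove the need for the RIP. Weights learned from the data give a nearly sparsest fit for every matrix when the signals are centered. They give exact recovery under a linear independence condition close to that of MUSIC.

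The guarantees hold with high probability for each fixed matrix and support, not for all signals at once. Our constants are far too large to guide practice, and we have not analyzed finite precision arithmetic. We leave open whether $T=O(\log N)$ suffices, and what can be achieved with a bounded number of random signals.
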